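# Wireless Network Simplification by Equal Layers: A Short Proof for the Gaussian Diamond Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the full-duplex, single-antenna Gaussian diamond network with $N$ relays and fixed, known channel gains. Nazaroglu, Özgür and Fragouli proved that some $k$ of the relays achieve a fraction $\frac{k}{k+1}$ of the cut-set bound, up to an additive gap depending only on $N$ and $k$. They also proved that this fraction is optimal for $k<N$. Their argument combines a recursive selection of relays with noisy network coding. We give a short proof that needs neither. The message is split into $k$ layers of equal rate, and a single cut shows that each layer has a relay able to carry it. The same two lemmas give the bound and its tightness, and the only coding theorem we use is the one for the point-to-point Gaussian channel. In both inequalities, the term $1.3k$ of the original gap is replaced by at most $\log(k+1)$.

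## I. Introduction

Suppose that a source reaches its destination only through $N$ parallel wireless relays, and that we may switch on $k$ of them. How much rate do we give up? Nazaroglu, Özgür and Fragouli [1, Theorem 1] answered this question for the full-duplex, single-antenna Gaussian model. Let $C$ be the capacity of the network, $\overline C$ its cut-set bound, and $C_k$ the capacity of its best $k$-relay subnetwork. Put

$$
G_n=\max\Big(3\log n-\log\tfrac{27}{4},\ 2\log n\Big).
$$

Their theorem says that every network satisfies

$$
C_k\ \ge\ \frac{k}{k+1}\,\overline C-1.3k-\frac{k}{k+1}\,G_N, \tag{1}
$$

and that some networks satisfy

$$
C_k\ \le\ \frac{k}{k+1}\,C+1.3k+G_k. \tag{2}
$$

In this paper we derive both inequalities from one picture. Stack $k$ layers of rate $r$, and let every receiver decode them in order. A relay in charge of layer $j$ must decode layers $1,\dots,j$, so it needs an incoming link of capacity about $jr$. Its transmission must then be heard above layers $j+1,\dots,k$, so it needs an outgoing link of capacity $(k+1-j)r$. For $k=3$ the requirements are approximately as follows.

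| Layer | 1 | 2 | 3 |
|---|---|---|---|
| Link from the source | $r$ | $2r$ | $3r$ |
| Link to the destination | $3r$ | $2r$ | $r$ |

Every column adds up to $(k+1)r$. If no relay meets both requirements of some column, we can cut each relay at a link where it fails, and obtain a cut of value at most about $(k+1)r$. So a network whose cuts are all larger than this has a relay for every layer, and those relays deliver rate $kr$.

The layers choose their relays independently, and two layers may choose the same one. This freedom removes the need for a recursion.

## II. Related Work and Positioning

The only earlier proof of (1) and (2) for general $k$ that we know is the one in [1]. It first approximates the cut-set bound, from above and below, by a combinatorial min-cut expression. It then selects relays one at a time, with thresholds that depend on the earlier choices, using a case analysis and a termination argument. Next it checks every cut of the selected subnetwork. Finally, it invokes noisy network coding [2] to turn cut values into rates. Tightness uses a further combinatorial lemma and a second appeal to [2].

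We keep three ideas from [1]: cutting the network according to two thresholds, taking the thresholds from an equally spaced grid, and using a staircase network for tightness. Our Lemma 1 is their cut estimate in threshold form, and we prove it in full. What we add is the independent choice of one relay per grid point, and the observation that such a list of relays already specifies a code. We never need a lower bound on any cut.

Other proofs cover special values of $k$. Cardone, Ezzeldin, Fragouli and Tuninetti [3, Remark 2] obtain the fraction for $k=N-1$ from submodularity. Ezzeldin, Sengupta and Fragouli [4, Remark 3] recover the case $k=1$, with a different gap, from a theorem on routing.

Our code is a form of partial decode-and-forward. Avestimehr, Diggavi and Tse [5] used this strategy for two relays, and the picture of stacked layers comes from their deterministic model. Chern and Özgür [6] showed that the strategy comes within $2\log N$ of $\overline C$, using broadcast–multiple-access duality and Edmonds' polymatroid intersection theorem. Li and Kim [7] refined that result, also through polymatroid intersection. Our source powers are a normalized version of those in the staircase example of [6, Section V-A]. Letting one transmitter act as several virtual users is familiar from rate splitting [8]. Since our rates are all equal and our powers are explicit, neither duality nor polymatroids are needed.

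It was already noted in [1] that quoting [6] reduces the term $1.3k$ to $O(\log k)$. Our smaller gap is thus a by-product, and the contribution is the proof.

## III. Model

Write $[N]=\{1,\dots,N\}$. At time $t$, relay $i\in[N]$ and the destination receive

$$
Y_i[t]=h_{is}X_s[t]+Z_i[t],\qquad Y_d[t]=\sum_{i=1}^N h_{id}X_i[t]+Z[t].
$$

The complex gains are fixed and known to all nodes. The relays are full-duplex, and each one transmits a causal function of its own observations. The noises are i.i.d. $\mathcal{CN}(0,1)$, and every transmitter has average power at most $1$. This is the model of [1] with $\sqrt{\mathrm{SNR}}$ absorbed into the gains. Logarithms are to base $2$, and the link capacities are

$$
R_{is}=\log(1+|h_{is}|^2),\qquad R_{id}=\log(1+|h_{id}|^2).
$$

The quantity $C_k$ is the largest capacity obtained by choosing $k$ relays and silencing the others. The cut-set bound is

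$$
\overline C=\sup\ \min_{\Lambda\subseteq[N]} I(X_s,X_\Lambda;\,Y_d,Y_{\overline\Lambda}\mid X_{\overline\Lambda}),
$$

where $\overline\Lambda=[N]\setminus\Lambda$ and the supremum is over joint input distributions that meet the power constraints.

We use three textbook facts [9, Chapters 8, 9 and 15], stated here for complex signals.

* **(F1)** The capacity of a network is at most its cut-set bound.
* **(F2)** A random vector $Y$ has differential entropy $\mathsf h(Y)\le\log\det(\pi e\,\mathbb E[YY^*])$.
* **(F3)** Suppose that a random codebook with i.i.d. $\mathcal{CN}(0,p)$ entries is used in independent i.i.d. $\mathcal{CN}(0,\sigma^2)$ noise, at a fixed rate below $\log(1+p/\sigma^2)$. Then its average error probability tends to zero as the block length grows.

## IV. Main Result

**Theorem 1.** *In the model of Section III, every $N$-relay network satisfies, for $1\le k\le N$,*

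$$
C_k\ \ge\ \frac{k}{k+1}\big(\overline C-G_N-\log k\big). \tag{3}
$$

*For $1\le k<N$, there are $N$-relay networks with arbitrarily large capacity $C$ for which*

$$
C_k\ \le\ \frac{k}{k+1}\,C+\log(k+1)+G_k. \tag{4}
$$

**Remark 1.** Since $\log k\le\log(k+1)\le k$, inequalities (3) and (4) imply (1) and (2). At $k=1$, inequality (3) is the sharper single-relay bound of [1, Remark 1]. The condition $k<N$ is also used in the construction of [1]. For $k=N$ we have $C_k=C$, so (2) holds for the all-zero network and cannot hold for large $C$.

Section V gives the upper bound on which both halves of the theorem rest. Section VI gives the code and proves the theorem. The appendices spell out two standard verifications.

## V. Bounding the Cut-Set Bound by Two Thresholds

**Lemma 1.** *Let $x,y\ge0$. If every relay of an $n$-relay network has $R_{is}\le x$ or $R_{id}\le y$, then the cut-set bound of that network is at most $x+y+G_n$.*

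*Proof.* Take the cut $\Lambda=\{i:R_{id}\le y\}$ and let $m=|\Lambda|$. Every relay outside $\Lambda$ has $R_{is}\le x$. For any admissible input distribution, (F2) bounds the mutual information across the cut by

$$
\log\Big(1+\sum_{i\notin\Lambda}|h_{is}|^2\Big)+\log\Big(1+\Big(\sum_{i\in\Lambda}|h_{id}|\Big)^2\Big); \tag{5}
$$

see Appendix A. The arguments of the two logarithms are at most

$$
1+(n-m)(2^x-1)\le\max(n-m,1)\,2^x
\quad\text{and}\quad
1+m^2(2^y-1)\le\max(m^2,1)\,2^y .
$$

The product of the two maxima is at most $n^2$ if $m\in\{0,n\}$. Otherwise it equals $m^2(n-m)$, which is at most $4n^3/27$ by the arithmetic–geometric mean inequality for $\frac m2,\frac m2,n-m$. In either case it is at most $2^{G_n}$. $\square$

## VI. $k$ Equal Layers Give the Fraction $\frac{k}{k+1}$

Consider first $k=1$. If $0<r<(\overline C-G_N)/2$, then Lemma 1 with $x=y=r$ shows that some relay has both link capacities above $r$. That relay can decode and forward a message of rate $r$. The next lemma extends this last step to $k$ layers.

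**Lemma 2.** *Let $k\ge1$ and $r>0$. Suppose that relays $i_1,\dots,i_k$, not necessarily distinct, satisfy*

$$
R_{i_js}\ge jr+\log k,\qquad R_{i_jd}\ge(k+1-j)r\qquad\text{for all } j\in[k]. \tag{6}
$$

*Then the subnetwork formed by these relays has capacity at least $kr$.*

*Proof of Theorem 1.* To prove (3), we may assume that its right side is positive. Take any $r>0$ with

$$
(k+1)r+\log k+G_N<\overline C .
$$

For each $j\in[k]$, the two thresholds in (6) add up to $(k+1)r+\log k$. By Lemma 1, some relay $i_j$ exceeds both. Lemma 2 gives $C_k\ge kr$, and taking the supremum over $r$ proves (3).

To prove (4), take any $r>0$ and set

$$
R_{is}=ir+\log(k+1),\qquad R_{id}=(k+2-i)r\qquad\text{for } i\in[k+1],
$$

with zero gains at all other relays. Lemma 2, with $k+1$ layers and $i_j=j$, gives $C\ge(k+1)r$.

Any set of $k$ relays omits some $m\in[k+1]$. Its members $i<m$ have $R_{is}\le(m-1)r+\log(k+1)$, and its members $i>m$ have $R_{id}\le(k+1-m)r$. Applying Lemma 1 and (F1) to each such subnetwork, we get

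$$
C_k\ \le\ kr+\log(k+1)+G_k\ \le\ \frac{k}{k+1}\,C+\log(k+1)+G_k .
$$

Since $r$ is arbitrary, $C$ can be as large as we wish. $\square$

*Proof of Lemma 2.* Put $q=2^r$. Split the message into $k$ parts of equal rate, called layers. On each hop, every layer has its own independent Gaussian codebook.

Suppose that a receiver hears the sum of the $k$ codewords in unit noise. Let $S_l$ be the total received power of layers $l,\dots,k$, with $S_{k+1}=0$. The receiver decodes the layers in order, subtracting the earlier ones and treating the later ones as noise. By (F3), step $l$ works at any rate below $\log\frac{1+S_l}{1+S_{l+1}}$. It therefore works at any rate below $r$ provided that

$$
S_l-qS_{l+1}\ \ge\ q-1. \tag{7}
$$

We check (7) on the two hops, using the decreasing sequences

$$
T_l=\frac{k+1-l}{k}\,q^{1-l},\qquad U_l=q^{k+1-l}-1\qquad(1\le l\le k+1),
$$

both of which end at $0$.

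*First hop.* The source sends the sum of all layers, giving power $T_l-T_{l+1}$ to layer $l$. Its total power is $T_1=1$. At relay $i_j$ we have $S_l=|h_{i_js}|^2T_l$, and (6) gives

$$
|h_{i_js}|^2\ \ge\ kq^j-1\ \ge\ kq^{j-1}(q-1).
$$

Hence, for every $l\le j$,

$$
S_l-qS_{l+1}=|h_{i_js}|^2\,\frac{q^{1-l}}{k}\ \ge\ q^{j-l}(q-1)\ \ge\ q-1 .
$$

So relay $i_j$ decodes layers $1,\dots,j$.

*Second hop.* Relay $i_j$ re-encodes layer $j$ and scales it to arrive at the destination with power $U_j-U_{j+1}$. A relay in charge of several layers sends their sum. If $j$ is its first layer, the received powers of its layers add up to at most $U_j$. By (6), $U_j\le|h_{i_jd}|^2$, so the relay meets its power constraint.

At the destination $S_l=U_l$, and $U_l-qU_{l+1}=q-1$ for every $l\in[k]$. So the destination decodes all $k$ layers.

The relays forward each block while receiving the next, so every total rate below $kr$ is achievable. Appendix B records the usual error analysis. $\square$

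**Remark 2.** The proof above does not use the combinatorial inequality at the center of [1], but independent selection proves that inequality in a few lines too. With $\max\emptyset=0$, let

$$
\omega(\Gamma)=\min_{\Lambda\subseteq\Gamma}\Big(\max_{i\in\Lambda}R_{id}+\max_{i\in\Gamma\setminus\Lambda}R_{is}\Big).
$$

The statement of [1, Lemma 1] is that some $k$-element set $\Gamma$ has $\omega(\Gamma)\ge\frac{k}{k+1}\,\omega([N])$. Put $r=\omega([N])/(k+1)$, which we may assume is positive.

For each $j\in[k]$, some relay $i_j$ has $R_{i_js}\ge jr$ and $R_{i_jd}\ge(k+1-j)r$. Otherwise the cut $\{i:R_{id}<(k+1-j)r\}$ would have value below $\omega([N])$. Let $\Gamma$ be any $k$-element set containing these relays.

Given $\Lambda\subseteq\Gamma$, let $j$ be the largest index with $i_j\notin\Lambda$, or $0$ if there is none. The second maximum is at least $jr$. The first is at least $(k-j)r$, because $i_{j+1}\in\Lambda$ when $j<k$. Hence $\omega(\Gamma)\ge kr$.

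## VII. Conclusions

In a stack of $k$ equal layers, the relay for layer $j$ needs about $j$ units of capacity on its incoming link and $k+1-j$ units on its outgoing link. Its own layer is counted on both links, so the stack needs cuts of about $k+1$ units to deliver $k$. This count explains the fraction $\frac{k}{k+1}$ in the full-duplex Gaussian diamond network, and one cut estimate and one layered code turn it into a proof.

## Appendix A. The Value of a Cut (derivation of (5))

Let $W=\sum_{i\in\Lambda}h_{id}X_i+Z$. Given $X_{\overline\Lambda}$, the signals $Y_d$ and $W$ differ by a known quantity. Given all the inputs, only the noise is unknown. Since conditioning does not increase entropy,

$$
\begin{aligned}
I(X_s,X_\Lambda;Y_d,Y_{\overline\Lambda}\mid X_{\overline\Lambda})
&=\mathsf h(W,Y_{\overline\Lambda}\mid X_{\overline\Lambda})-\mathsf h(Z)-\mathsf h(Z_{\overline\Lambda})\\
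&\le\big[\mathsf h(Y_{\overline\Lambda})-\mathsf h(Z_{\overline\Lambda})\big]+\big[\mathsf h(W)-\mathsf h(Z)\big].
\end{aligned}
$$

Let $v=(h_{is})_{i\notin\Lambda}$. Then $\mathbb E[Y_{\overline\Lambda}Y_{\overline\Lambda}^*]=I+\mathbb E|X_s|^2\,vv^*$, which has determinant at most $1+\|v\|^2$. The triangle inequality in $L^2$ gives $\mathbb E|W|^2\le1+(\sum_{i\in\Lambda}|h_{id}|)^2$. Applying (F2) to each bracket yields (5).

## Appendix B. Error Events (details for Lemma 2)

Fix a layer rate $\rho<r$. Multiply all codebook variances by $1-\varepsilon$, with $\varepsilon>0$ small enough that each decoding step still has $\rho<\log\frac{1+S_l}{1+S_{l+1}}$. Use blocks of length $L$. A node sends zeros in place of any block whose energy exceeds $L$, so the power constraints always hold.

Compare this scheme with an ideal one in which the relays forward the true layers, the receivers subtract the true codewords, and no block is replaced by zeros. In the ideal scheme, averaged over the codebooks, the later layers at each decoding step are i.i.d. Gaussian noise, independent of the message and codebook being decoded. By (F3), each step fails with probability tending to $0$ as $L\to\infty$. Each transmitted block is i.i.d. Gaussian with variance at most $1-\varepsilon$, so the probability that its energy exceeds $L$ also tends to $0$.

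The number of these events does not depend on $L$. If none occurs, the actual scheme coincides with the ideal one and delivers the message. Hence there are fixed codebooks whose average error probability tends to $0$.

Finally, the two hops do not interfere with each other, so for any fixed $B$ we can send $B$ messages in $B+1$ blocks with vanishing error probability. The rate is $k\rho B/(B+1)$, which tends to $kr$ as $B\to\infty$ and $\rho\to r$.
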